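# Creating and sustaining spikes in the conjugate kernels of deep random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data are independent of the weights, the spike eigenvalues of the Conjugate Kernel (CK) of a deep random network of linear width are inherited from the input, and their number and alignment can only decrease with depth. We ask what a signal of comparable energy can do if it is encoded with knowledge of the network. We show that a single perturbation of the input produces any prescribed sequence of delocalized low-rank changes in the hidden layers, and we compute its least energy exactly. In particular, a perturbation of vanishing operator norm can create a spike in one chosen layer and in no other, at a cost that decreases exponentially with depth. A surcharge of less than one half of a signal's energy cancels its attenuation at every depth. As a second result, we find the exact largest amplification, from Frobenius norm to operator norm, over all perturbations that are spread over the samples. This constant has a phase transition of its own, past which single neurons determine the optimum.

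## 1 Introduction

The conjugate kernel (CK) of a hidden layer is the Gram matrix of its features. Its isolated eigenvalues and their eigenvectors record the low-dimensional structure that the layer exposes, such as class labels. Wang, Wu and Fan [WWF24] computed these spikes for deep random networks whose widths are proportional to the sample size. In their model, a spike of one layer either passes to the next with a smaller alignment or is lost for good, and an input without spikes produces none. They call this decay a curse of depth.

That analysis takes the data to be independent of the weights. Here we keep the network and the noise unchanged, and allow the signal added to the data to depend on both. We measure a signal by its *energy*, the squared Frobenius norm. Two questions arise.

- **Birth and survival of spikes.** An ordinary signal $\theta ay^\top$ has energy $\theta^2$, and each layer multiplies its amplitude by a factor smaller than one.

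  *Can a spike appear in a hidden layer without being present in the previous one? How much energy keeps a spike alive at every depth?*

- **Limits of amplification.** A perturbation that depends on the network can exploit atypical neurons and atypical samples.

  *How large a change of a hidden layer can a given energy produce?*

### 1.1 Our Contributions

Let $b=\mathbb E\sigma'(\xi)$ and $\chi=\mathbb E\sigma'(\xi)^2$, where $\sigma$ is the activation and $\xi\sim\mathcal N(0,1)$. Under the usual normalization, $b^2<1<\chi$. The formulas of [WWF24] depend on $\sigma$ only through $b$.

- **The energy of a prescribed trajectory.** A low-rank signal can be injected from the input directly into layer $\ell$, with an energy gain proportional to $(\chi-b^2)\chi^{\ell-1}$. Injections into different layers do not interfere. We obtain the least energy, an explicit optimizer, and its asymptotic uniqueness (Theorem 2).
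- **The exact worst-case amplification.** A scalar recursion gives the best constant bounding the change of layer $\ell$ by the energy of a spread-out perturbation (Theorem 5). It involves a third parameter, $\sup|\sigma'|$.
- **A uniform equivalent for averaged Jacobians.** Both theorems follow from an operator norm approximation for sample averages of products of Jacobians (Theorem 8). It holds simultaneously for all spread-out weightings of the samples and all small displacements of them.

### 1.2 Related Works

**Spectra of the CK.** The limit spectrum of the deep CK was found in [FW20], and deterministic equivalents in [SCDL23]. Outliers are studied in [BP22, WWF24] and, for nonlinearly separable data, in [CWKM26]. The outliers of [BP22] also arise without an input spike, but they are uninformative and vanish when $\mathbb E\sigma''(\xi)=0$, as we assume. In all these results the data defining the CK are independent of the weights. Empirically, poisoned data can leave a spectral trace in the hidden layers of a trained network that is hard to see in the input [TLM18].

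**Adversarial perturbations of random networks.** A gradient step of vanishing relative size changes the sign of a scalar output at a given input [DS20, BBC21, MW23, DM26]. Our optimizer is such a step for each sample, and we use Gaussian conditioning as in [MW23]. The new points are the control of all features of all layers in operator norm, and converses with sharp constants. For one ReLU layer, the analysis of adversarial training in [HJ24] uses the population average of the Jacobian Gram matrix, the analogue of our $M_1$. Lipschitz constants of random ReLU networks, as functions of a single input, are estimated in [DFGSV25].

**Jacobians.** The constant $\chi$ is the mean-field expansion rate of [PLRSG16], and the spectrum of the Jacobian at one input is computed in [PSG17]. We need averages over many inputs, chosen after the weights are revealed. These averages have a different spectrum, and the choice of inputs can create outliers in it.

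## 2 Results for weight-dependent signals

### 2.1 Steering a signal through the hidden layers

For data $X=X_0\in\mathbb R^{d_0\times n}$ and $\ell=1,\dots,L$, set
$$Z_\ell=W_\ell X_{\ell-1},\qquad X_\ell=d_\ell^{-1/2}\sigma(Z_\ell)\in\mathbb R^{d_\ell\times n},\qquad K_\ell=X_\ell^\top X_\ell,\qquad V_\ell=d_\ell^{-1/2}W_\ell .$$

**Assumption 1.** $L$ is fixed and $n/d_\ell\to\gamma_\ell\in(0,\infty)$ for $0\le\ell\le L$. All entries of $W_1,\dots,W_L$ are i.i.d. $\mathcal N(0,1)$ and independent of $X$.

**Assumption 2.** For a constant $C$, almost surely for all large $n$, $\|X\|\le C$ and every entry of $X^\top X-I$ is at most $Cn^{-1/3}$ in absolute value.

**Assumption 3.** $\sigma$ is nonlinear and twice differentiable, with $\sigma'$ and $\sigma''$ bounded. Moreover $\mathbb E\sigma(\xi)=\mathbb E\sigma''(\xi)=0$, $\mathbb E\sigma(\xi)^2=1$ and $b\ne0$.

These assumptions hold throughout. For nonlinear $\sigma$ they are implied by those of [WWF24]. The Hermite expansion of $\sigma$ has no terms of degree 0 or 2, so $b^2<1$ and $\chi\ge3-2b^2>1$. Define
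$$s=\sup|\sigma'|,\qquad \kappa_0=1,\qquad g_\ell=\chi^{\ell-1}\frac{d_0}{d_\ell},\qquad \kappa_\ell=(\chi-b^2)g_\ell\quad(\ell\ge1).$$
In limiting formulas, $g_\ell$ and $\kappa_\ell$ stand for their limits.

Let $E\in\mathbb R^{d_0\times n}$ have columns $e_\alpha$. We write $X_\ell(E)$ and $K_\ell(E)$ for the features and the CK of the input $X+E$, and
$$\Delta_\ell(E)=X_\ell(E)-X_\ell .$$

**Definition 1.** Fix $r\in\mathbb N$ and $R_0>0$. A *target* is a sequence $B=(B_0,\dots,B_L)$ with $B_\ell=U_\ell Y^\top$, where $U_\ell\in\mathbb R^{d_\ell\times r}$ and $Y\in\mathbb R^{n\times r}$ have operator norms at most $R_0$. We require the entries of $Y$, and those of $U_\ell$ and $V_\ell U_{\ell-1}$ for $\ell\ge1$, to be at most $n^{-1/3}$ in absolute value. The *increments* and the *action* of $B$ are
$$A_0=B_0,\qquad A_\ell=B_\ell-bV_\ell B_{\ell-1},\qquad \mathcal A(B)=\sum_{\ell=0}^L\frac{\|A_\ell\|_F^2}{\kappa_\ell}.$$

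Targets and perturbations may depend on $X$ and on the weights in any way.

**Theorem 2.** *There are a constant $C$ and a sequence $\varepsilon_n\to0$ such that, almost surely for all large $n$, the following hold for every target $B$.*

*(a) The matrix $E^B$ defined in (3.3) satisfies*
$$\max_{0\le\ell\le L}\|\Delta_\ell(E^B)-B_\ell\|\le\varepsilon_n,\qquad \big|\|E^B\|_F^2-\mathcal A(B)\big|\le\varepsilon_n .$$

*(b) Every $E$ with $\|E\|_F\le R_0$ satisfies*
$$\Big|\|E\|_F^2-\mathcal A(B)-\|E-E^B\|_F^2\Big|\le C\max_{0\le\ell\le L}\|\Delta_\ell(E)-B_\ell\|+\varepsilon_n .$$

Since $R_0$ can be enlarged at will, $\mathcal A(B)$ is asymptotically the least energy that realizes $B$, and $E^B$ is the only optimizer up to $o(1)$.

One consequence is that each layer can be shown a different data set.

**Corollary 3.** *Let $S_\ell=Q_\ell Y^\top\in\mathbb R^{d_0\times n}$ for $0\le\ell\le L$, where $Q_\ell$ and $Y$ are deterministic, $\|Q_\ell\|\le R_0$, and $Y$ is as in Definition 1. Almost surely there is a sequence $E$ with $\max_\ell\|X_\ell(E)-X_\ell(S_\ell)\|\to0$ and*
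$$\|E\|_F^2=\|S_0\|_F^2+\sum_{\ell=1}^L\frac{b^{2\ell}}{\kappa_\ell}\|S_\ell-S_{\ell-1}\|_F^2+o(1).\tag{2.1}$$
*Every sequence with the first property has at least this energy.*

Thus $K_\ell(E)$ has asymptotically the same spike eigenvalues and eigenvectors as $K_\ell(S_\ell)$. For Gaussian noise $X$, their locations and alignments are given by [WWF24, Corollary 4]. Two choices of $(S_\ell)$ answer our first question.

**Corollary 4.** *Let $d_0=\dots=d_L$ with $n/d_0\to\gamma$, and let $X$ have i.i.d. $\mathcal N(0,1/d_0)$ entries. Fix a deterministic unit vector $a$ and labels $y\in\{\pm n^{-1/2}\}^n$. Let $\varrho=(1+\sqrt\gamma)/(1-|b|)$ and $\theta>2\varrho$. Say that layer $\ell$ **displays** $y$ if the top eigenvalue of $K_\ell(E)$ stays separated from the others, and its unit eigenvector $\hat v$ has $\liminf|\hat v^\top y|\ge1-2\varrho/\theta$. The following hold almost surely.*

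*(a) (Birth.) For $1\le k\le L$, there is $E$ such that $\|E\|\to0$, layer $k$ displays $y$, $\|K_\ell(E)-K_\ell\|\to0$ for all $\ell\neq k$, and*
$$\lim\|E\|_F^2\le\theta^2\,\frac{\chi+b^2}{\chi-b^2}\,\chi^{-k}.$$

*(b) (Survival.) There is $E$ with $\|E-\theta ay^\top\|\to0$ such that every layer displays $y$, $\|\Delta_\ell(E)\|\to\theta$ for every $\ell$, and*
$$\lim\|E\|_F^2\le\theta^2\Big(1+\frac{(1-|b|)^2\chi}{(\chi-b^2)(\chi-1)}\Big)<\frac32\,\theta^2 .$$

None of these bounds depends on $L$. By comparison, the ordinary signal has $\|\Delta_\ell(\theta ay^\top)\|\to\theta|b|^\ell$. In part (a), the data $X+E$ satisfy every hypothesis of the no-outlier theorem [WWF24, Theorem 2] except independence from the weights.

### 2.2 Largest amplification of a perturbation

Targets are delocalized across neurons. We now drop every condition on the hidden layers, and ask only that the input perturbation be spread over the samples. Fix $c_0\in(0,1/40)$ and let
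$$\mathcal E_n=\big\{E\ne0:\ \max_\alpha\|e_\alpha\|\le n^{-c_0}\min(1,\|E\|_F)\big\}.$$
Define $M_0=I$ and $M_\ell=b^2V_\ell M_{\ell-1}V_\ell^\top+\kappa_\ell I$, and put $\psi_\ell=\gamma_\ell/\gamma_{\ell-1}$. By [Sil95], the eigenvalue distribution of $M_\ell$ converges almost surely to a law $\pi_\ell$. Here $\pi_0=\delta_1$, and $\pi_\ell$ is the image of
$$\psi_\ell\,(\rho^{\rm MP}_{\psi_\ell}\boxtimes\pi_{\ell-1})+(1-\psi_\ell)\delta_0$$
under $x\mapsto b^2x+\kappa_\ell$, where $\rho^{\rm MP}_\psi\boxtimes\pi$ is the deformed Marcenko–Pastur law. Set $\Lambda_0=1$ and
$$a_\ell(t)=\psi_\ell\int\frac{tx}{t-x}\,d\pi_{\ell-1}(x),\qquad \Lambda_\ell=\inf_{t>\Lambda_{\ell-1}}\max\Big\{\kappa_\ell+b^2\big(t+a_\ell(t)\big),\ s^2a_\ell(t)\Big\}.\tag{2.2}$$
The proof shows that $\Lambda_\ell\ge\max\operatorname{supp}\pi_\ell$, so the recursion is well defined.

**Theorem 5.** *For each $\ell\le L$,*
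$$\sup_{E\in\mathcal E_n}\frac{\|\Delta_\ell(E)\|^2}{\|E\|_F^2}\to\Lambda_\ell\quad\text{a.s.}$$
*If $\gamma_0=\dots=\gamma_L$, then $\chi^\ell\le\Lambda_\ell\le C_\sigma\chi^\ell$, where $C_\sigma$ depends only on $\sigma$.*

By Weyl's inequality, moving any singular value of $X_k$ by $\delta$ costs energy at least $\delta^2/\Lambda_k-o(1)$ within $\mathcal E_n$. So the rate $\chi^{-k}$ in Corollary 4(a) is optimal in this class even when only an outlier eigenvalue is requested.

The second term of the maximum in (2.2) comes from perturbing only those samples at which one neuron of layer $\ell$ is steepest. For $\ell=1$ and $\psi=\psi_1$, this term raises $\Lambda_1$ above the right edge of $\pi_1$ exactly when
$$s^2\sqrt\psi\,(1+\sqrt\psi)>(\chi-b^2)\psi+b^2(1+\sqrt\psi)^2 .\tag{2.3}$$
Our lower bound in Theorem 5 uses perturbations of small energy. We do not determine the supremum at a fixed positive energy.

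**Numerical illustration.** We evaluate the formulas for $\sigma\propto\tanh$, where $b^2\approx0.930$, $\chi\approx1.178$ and $s^2\approx2.536$. With equal widths, an ordinary signal needs energy about $37\theta^2$ to reach layer 50 with amplitude $\theta$. Corollary 4(a) needs about $0.0024\,\theta^2$. The surcharge in Corollary 4(b) is about $3.4\%$. The transition (2.3) occurs at $d_0/d_1\approx0.38$, and at $d_0=d_1$ we have $\Lambda_1\approx4.16$, while the edge of $\pi_1$ is $3.97$.

## 3 Analysis of sample-averaged Jacobians

Put $h=\sigma'-b$. A *slope array* is a sequence $H=(H_1,\dots,H_L)$ of matrices $H_\ell\in\mathbb R^{d_\ell\times n}$ with $|b+(H_\ell)_{i\alpha}|\le s$. The *tangent array*, and the *secant array* of a perturbation $E$, are respectively
$$H^0_\ell=h(Z_\ell),\qquad H_\ell=\int_0^1h\big(Z_\ell+tW_\ell\Delta_{\ell-1}(E)\big)\,dt .$$
For any array, let $H_{\ell\alpha}$ be the diagonal matrix formed from column $\alpha$ of $H_\ell$. Set $D_{\ell\alpha}=bI+H_{\ell\alpha}$, $J_{0\alpha}=T_{0\alpha}=I$, and
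$$J_{\ell\alpha}=D_{\ell\alpha}V_\ell J_{\ell-1,\alpha},\qquad T_{\ell\alpha}=H_{\ell\alpha}V_\ell J_{\ell-1,\alpha}.$$
A prime or a superscript $0$ indicates that the array $H'$ or $H^0$ is used. With $\Pi_{\ell k}=b^{\ell-k}V_\ell\cdots V_{k+1}$ and $\Pi_{kk}=I$, we have
$$J_{\ell\alpha}=\sum_{k\le\ell}\Pi_{\ell k}T_{k\alpha},\qquad M_\ell=\sum_{k\le\ell}\kappa_k\Pi_{\ell k}\Pi_{\ell k}^\top,\qquad B_\ell=\sum_{k\le\ell}\Pi_{\ell k}A_k.\tag{3.1}$$
Let $N_0(E)=E$ and $N_\ell(E)=\Delta_\ell(E)-bV_\ell\Delta_{\ell-1}(E)$. The secant array of $E$ gives the exact identities
$$\Delta_\ell(E)=[J_{\ell\alpha}e_\alpha]_{\alpha\le n},\qquad N_\ell(E)=[T_{\ell\alpha}e_\alpha]_{\alpha\le n},\tag{3.2}$$
where the brackets list columns. If $a_{k\alpha}$ is column $\alpha$ of $A_k$, the optimizer in Theorem 2 is
$$E^B=\Big[\sum_{k=0}^L\kappa_k^{-1}(T^0_{k\alpha})^\top a_{k\alpha}\Big]_{\alpha\le n}.\tag{3.3}$$
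It is computed by one backward pass per sample.

**Theorem 6 (informal).** *Average over any large set of samples, with slopes close to the tangent ones.*

*(a) On delocalized vectors, the average of $T_{\ell\alpha}T_{k\alpha}^\top$ acts as $\kappa_\ell I$ if $k=\ell$, and as $0$ otherwise.*

*(b) The average of $J_{\ell\alpha}J_{\ell\alpha}^\top$ obeys a closed recursion in $\ell$, which involves only the mean and variance of the slopes at each neuron.*

**Proof ideas.** Part (a) makes the maps $E\mapsto N_\ell(E)$ behave as an orthogonal system, and Theorem 2 is the resulting Pythagorean identity. In part (b), a few neurons can have atypical means. They act as a low-rank perturbation, which leads to (2.2).

The difficulty is that both the samples and the slopes are chosen after the weights. By convexity, it suffices to treat subsets of $m$ samples, where $m$ is a small power of $n$. Conditioning on their forward pass exposes only $m$ directions of each weight matrix. The exposed part is negligible because $\mathbb E\sigma''(\xi)=0$. The rest is bounded by the noncommutative Khintchine inequality, with failure probability $e^{-cn/m}$. This is small enough for a union bound over all subsets and all nearby slopes.

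### Organization of the Appendices

- Appendix A fixes notation and collects estimates for the unperturbed network.
- Appendix B states the precise form of Theorem 6, and Appendix C proves it.
- Appendix D proves the results of Section 2.1, and Appendix E proves Theorem 5.

## A Notations and background

We condition on $X$ and treat it as deterministic. Constants $C,c>0$ may change from line to line. They do not depend on $n$ or on the choice of samples, arrays and targets. We write $\langle P,Q\rangle=\operatorname{Tr}PQ^\top$, and $\odot$ for the entrywise product. A matrix is *bounded* if its operator norm is at most $C$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$. It then holds almost surely for all large $n$.

We use the noncommutative Khintchine inequality [Tro15, Theorem 4.1.1]: a centered $d\times d'$ matrix $G$ with jointly Gaussian entries satisfies
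$$\mathbb E\|G\|\le\sqrt{2\log(d+d')}\,\max\big(\|\mathbb EGG^\top\|,\|\mathbb EG^\top G\|\big)^{1/2}.\tag{A.1}$$
The next estimates are standard; compare [FW20, WWF24].

**Lemma 7.** *The following hold w.o.p. for $1\le\ell\le L$.*

*(a) $V_\ell$ and $X_\ell$ are bounded, the entries of $K_\ell-I$ are $O(n^{-1/3})$, and those of $Z_\ell$ are $O(\log n)$.*

*(b) For $f=h$ and $f=h^2-(\chi-b^2)$, we have $f(Z_\ell)=\mathbf 1\mu^\top+F$ with $\|\mu\|_\infty\le Cn^{-1/3}$ and $\|F\|\le C\sqrt n$.*

*(c) Let $\xi_1,\dots,\xi_4$ be i.i.d. $\mathcal N(0,1)$, and let $f(\xi_1,\dots,\xi_4)$ be a fixed polynomial in the $\xi_j$ and $h(\xi_j)$. For all distinct $\alpha_1,\dots,\alpha_4$,*
$$d_\ell^{-1}\sum_if\big((Z_\ell)_{i\alpha_1},\dots,(Z_\ell)_{i\alpha_4}\big)=\mathbb Ef(\xi_1,\dots,\xi_4)+O(n^{-1/3}).$$

**Proof.** We use induction and condition on $X_{\ell-1}$. The rows of $Z_\ell$ are then i.i.d. $\mathcal N(0,K_{\ell-1})$. The bounds on $V_\ell$ and $Z_\ell$ are Gaussian tail bounds.

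Any four coordinates of a row have the law of $(I+O(n^{-1/3}))(\xi_1,\dots,\xi_4)^\top$. So the mean of the left side of (c) is within $O(n^{-1/3})$ of $\mathbb Ef$. Its $p$-th central moment is $O(n^{-p/2})$, and (c) follows. The same argument for $\sigma(\xi_1)\sigma(\xi_2)$ and $\sigma(\xi_1)^2$ bounds the entries of $K_\ell-I$.

For Lipschitz $f$ and unit vectors $u,v$, the map $W_\ell\mapsto u^\top f(Z_\ell)v$ is $C$-Lipschitz. Gaussian concentration and a net give $\|f(Z_\ell)-\mathbf 1\mu^\top\|\le C\sqrt n$, where $\mu_\alpha=\mathbb Ef(t_\alpha\xi)$ and $t_\alpha=(K_{\ell-1})_{\alpha\alpha}^{1/2}=1+O(n^{-1/3})$. This proves (b). For $f=\sigma$ we have $\mu_\alpha=O(n^{-2/3})$, because $\mathbb E\xi\sigma'(\xi)=\mathbb E\sigma''(\xi)=0$. Hence $X_\ell$ is bounded. ∎

On this event all $J_{\ell\alpha}$ and $T_{\ell\alpha}$ are bounded, for every array. Since $\sigma''$ is bounded, (3.2) shows that the secant array of $E$ satisfies
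$$\|H_{\ell\alpha}-H^0_{\ell\alpha}\|_F\le C\sqrt n\,\|e_\alpha\|.\tag{A.2}$$

## B Results for sample-averaged Jacobians

Let $m=\lceil n^{c_1}\rceil$ for a fixed $c_1\in(0,1/20]$. Call a slope array *admissible* if
$$\|H_{\ell\alpha}-H^0_{\ell\alpha}\|_F\le\sqrt n/m^3\quad\text{for all }\ell,\alpha.$$
For $\mathcal I\subset[n]$ with $|\mathcal I|=m$, put
$$\bar M_\ell=\frac1m\sum_{\alpha\in\mathcal I}J_{\ell\alpha}J_{\ell\alpha}^\top,\qquad \bar D_\ell=\frac1m\sum_{\alpha\in\mathcal I}D_{\ell\alpha},\qquad \Sigma_\ell=\frac1m\sum_{\alpha\in\mathcal I}(D_{\ell\alpha}-\bar D_\ell)^2 .$$

**Theorem 8.** *Let $\eta=C\sqrt{\log n/m}$ with $C$ large enough. W.o.p., the following hold simultaneously for all admissible $H,H'$ and all $0\le k<\ell\le L$.*

*(a) For every $w\in\mathbb R^n$ with $\|w\|_1\le1$ and $\|w\|_\infty\le1/m$,*
$$\Big\|\sum_\alpha w_\alpha\big(T_{\ell\alpha}T_{\ell\alpha}'^{\top}-g_\ell H_{\ell\alpha}H'_{\ell\alpha}\big)\Big\|\le\eta,\tag{B.1}$$
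$$\Big\|\sum_\alpha w_\alpha\big(T_{\ell\alpha}T_{k\alpha}'^{\top}-\kappa_kH_{\ell\alpha}V_\ell\Pi_{\ell-1,k}\big)\Big\|\le\eta.\tag{B.2}$$

*(b) For every $\mathcal I$ of size $m$, $\|\bar M_\ell-M_\ell\|_F\le C\sqrt{n/m}$ and*
$$\big\|\bar M_\ell-\bar D_\ell V_\ell\bar M_{\ell-1}V_\ell^\top\bar D_\ell-g_\ell\Sigma_\ell\big\|\le\eta .\tag{B.3}$$

## C Analysis of the averages

### C.1 Sums of Gaussian matrices

For a family $P=(P_\alpha)$ of $m$ matrices, let $\Gamma(P)=(n^{-1}\langle P_\alpha,P_\beta\rangle)_{\alpha,\beta}$. Call the family *incoherent* if its members and $\Gamma(P)$ are bounded. The condition on $\Gamma(P)$ says that
$$\Big\|\sum_\alpha t_\alpha P_\alpha\Big\|_F\le C\sqrt n\,\|t\|_2\quad\text{for all }t\in\mathbb R^m.\tag{C.1}$$
Incoherence is therefore preserved by changing signs, subtracting the average, multiplying by a common bounded matrix, and adding two families.

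**Lemma 9.** *Let $V$ be $d\times d'$ with i.i.d. $\mathcal N(0,1/d)$ entries. Let $P,P'$ be deterministic incoherent families and $\Xi_\alpha$ deterministic bounded matrices, with compatible dimensions, all of order $n$. Each of*
$$\frac1m\sum_\alpha P_\alpha VP'_\alpha,\qquad \frac1m\sum_\alpha P_\alpha\Big(V\Xi_\alpha V^\top-\frac{\operatorname{Tr}\Xi_\alpha}{d}I\Big)P'_\alpha$$
*has norm at most $C\sqrt{\log n/m}$, except with probability $Ce^{-cn/m}$.*

**Proof.** For any deterministic family $Q$, the matrix $G=m^{-1}\sum P_\alpha VQ_\alpha$ satisfies
$$\mathbb EGG^\top=\frac1{m^2d}\sum_{\alpha,\beta}\langle Q_\alpha,Q_\beta\rangle P_\alpha P_\beta^\top\preceq\frac{C\|\Gamma(Q)\|}{m^2}\sum_\alpha P_\alpha P_\alpha^\top,$$
and symmetrically for $\mathbb EG^\top G$. By (A.1),
$$\mathbb E\|G\|\le C\sqrt{\log n/m}\,\big(\|\Gamma(Q)\|^{1/2}+\max_\alpha\|Q_\alpha\|\big).\tag{C.2}$$
This bounds the expected norm of the first matrix.

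For the second, let $q(V,V')=m^{-1}\sum P_\alpha V\Xi_\alpha V'^\top P'_\alpha$, with $V'$ an independent copy of $V$. The pair $V_\pm=(V\pm V')/\sqrt2$ has the law of $(V,V')$, and
$$q(V,V)-q(V',V')=q(V_+,V_-)+q(V_-,V_+).$$
Jensen's inequality gives the usual decoupling bound $\mathbb E\|q(V,V)-\mathbb Eq(V,V)\|\le2\,\mathbb E\|q(V,V')\|$.

Apply (C.2) given $V'$, with $Q_\alpha=\Xi_\alpha V'^\top P'_\alpha$. We have $\mathbb E\Gamma(Q)=(n/d)\,\Gamma(\Xi)\odot\Gamma(P')$. This is bounded by Schur's inequality, since $\Gamma(\Xi)$ is positive semidefinite with bounded diagonal. Each $\langle Q_\alpha,Q_\beta\rangle$ is a Gaussian quadratic form of variance $O(1)$, so $\mathbb E\|\Gamma(Q)-\mathbb E\Gamma(Q)\|_F\le Cm/n$. The second matrix thus also has expected norm at most $C\sqrt{\log n/m}$.

Both norms are $C$-Lipschitz functions of $V$, for the Frobenius norm, on $\{\|V\|\le C\}$. This set has probability at least $1-e^{-cn}$. Extend them to Lipschitz functions of all $V$. By Markov's inequality the extensions have medians at most $C\sqrt{\log n/m}$. Gaussian concentration at distance $m^{-1/2}$ finishes the proof. ∎

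### C.2 Incoherence across samples

For $k\le\ell$, define
$$R^{\ell k}_\alpha=J_{\ell\alpha}T_{k\alpha}'^{\top}-\kappa_k\Pi_{\ell k}.$$
Let $\mathsf P_\ell$ be the orthogonal projection onto the span of the columns of $X_{\ell-1}$ indexed by $\mathcal I$.

**Lemma 10.** *W.o.p., for all admissible $H,H'$, all $\mathcal I$ of size $m$ and all $k\le\ell$:*

*(a) the families $(H_{\ell\alpha})_{\alpha\in\mathcal I}$ and $(R^{\ell k}_\alpha)_{\alpha\in\mathcal I}$ are incoherent;*

*(b) $d_\ell^{-1}\langle J_{\ell-1,\alpha},J'_{\ell-1,\alpha}\rangle=g_\ell+O(m^{-3})$ for all $\alpha$;*

*(c) the block row $[H_{\ell\alpha}V_\ell\mathsf P_\ell]_{\alpha\in\mathcal I}$ is bounded.*

**Proof.** Let $V$ be as in Lemma 9. For deterministic bounded $P,P',Q,Q'$, w.o.p.,
$$\operatorname{Tr}PVQV^\top=d^{-1}\operatorname{Tr}P\operatorname{Tr}Q+O(\sqrt n),\tag{C.3}$$
$$\operatorname{Tr}PVQV^\top P'VQ'V^\top=d^{-2}\big(\operatorname{Tr}PP'\operatorname{Tr}Q\operatorname{Tr}Q'+\operatorname{Tr}P\operatorname{Tr}P'\operatorname{Tr}QQ'\big)+O(\sqrt n).\tag{C.4}$$
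Indeed, Wick's formula gives the means up to $O(1)$, the Poincaré inequality gives variance $O(1)$, and hypercontractivity bounds all higher moments.

Fix $\alpha\ne\beta$, and condition on $W_1,\dots,W_{\ell-1}$ and on columns $\alpha,\beta$ of $Z_\ell$. Then $V_\ell$ differs from a Gaussian matrix independent of the conditioning by a matrix of rank at most two, which is bounded w.o.p. Such a change alters the traces by $O(1)$. So (C.3) and (C.4) hold for $V_\ell$ and for matrices determined by the conditioning.

First take $H=H'=H^0$. Drop the index $\ell$ from $V,D,H,d$, and write $\approx$ for equality up to $O(n^{2/3})$. Lemma 7(c) gives
$$\operatorname{Tr}D_\alpha^2\approx\chi d,\qquad\operatorname{Tr}D_\alpha H_\alpha\approx(\chi-b^2)d,\qquad \operatorname{Tr}D_\alpha H_\alpha D_\beta H_\beta\approx(\chi-b^2)^2d,$$
$$\operatorname{Tr}H_\alpha H_\beta\approx0,\qquad\operatorname{Tr}D_\alpha H_\beta\approx0 .$$
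By (C.3) and induction, $\|J_{\ell\alpha}\|_F^2\approx\chi^\ell d_0$.

We claim that $\langle R^{\ell k}_\alpha,R^{\ell k}_\beta\rangle\approx0$. We have $R^{00}_\alpha=0$. For $k=\ell\ge1$, write
$$R^{\ell\ell}_\alpha=G_\alpha-\kappa_\ell I,\qquad G_\alpha=D_\alpha VJ_{\ell-1,\alpha}J_{\ell-1,\alpha}^\top V^\top H_\alpha .$$
Then (C.3) gives $\operatorname{Tr}G_\alpha\approx\kappa_\ell d$. Formula (C.4) with $P=D_\beta D_\alpha$ and $P'=H_\alpha H_\beta$ gives $\langle G_\alpha,G_\beta\rangle\approx\kappa_\ell^2d$. The claim follows in this case. For $k<\ell$,
$$R^{\ell k}_\alpha=D_\alpha VR^{\ell-1,k}_\alpha+\kappa_kH_\alpha V\Pi_{\ell-1,k}.$$
Expand the inner product and use (C.3). Each of the four terms contains one of $\langle R^{\ell-1,k}_\alpha,R^{\ell-1,k}_\beta\rangle$, $\operatorname{Tr}D_\alpha H_\beta$, $\operatorname{Tr}H_\alpha D_\beta$ or $\operatorname{Tr}H_\alpha H_\beta$, multiplied by a bounded number. The claim follows by induction. A union bound covers all pairs $\alpha\neq\beta$.

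Passing to admissible arrays changes each of $H_{\ell\alpha}$, $J_{\ell\alpha}$ and $R^{\ell k}_\alpha$ by $O(\sqrt n/m^3)$ in Frobenius norm. The inner products change by $O(n/m^3)$, and $n^{2/3}\le n/m^3$. This gives (b). The off-diagonal entries of both Gram matrices are $O(m^{-3})$, which gives (a).

For (c), the Gram matrix of the $m$ columns of $X_{\ell-1}$ is at least $I/2$. Hence $V\mathsf P_\ell V^\top\preceq(2/d)\sum_{\beta\in\mathcal I}z_\beta z_\beta^\top$, where $z_\beta$ is column $\beta$ of $Z_\ell$. It suffices to bound the matrix with the $m^2$ columns
$$\zeta_{\alpha\beta}=d^{-1/2}H_\alpha z_\beta,\qquad \alpha,\beta\in\mathcal I.$$
For $H=H^0$, Lemma 7(c) gives
$$\zeta_{\alpha\beta}^\top\zeta_{\alpha'\beta'}=\mathbb E\big[h(\xi_\alpha)\xi_\beta\,h(\xi_{\alpha'})\xi_{\beta'}\big]+O(n^{-1/3}),$$
with i.i.d. standard Gaussians $(\xi_\alpha)$. The expectation vanishes when $(\alpha,\beta)\ne(\alpha',\beta')$:

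- If $\alpha=\alpha'$, one of the indices $\beta,\beta'$ occurs only once.
- If $\alpha\ne\alpha'$, there is a factor $\mathbb Eh(\xi)=0$ or a factor $\mathbb E\xi h(\xi)=\mathbb E\sigma''(\xi)=0$.

So the Gram matrix has norm at most $C+Cm^2n^{-1/3}\le C$. An admissible array moves each $\zeta_{\alpha\beta}$ by $O(m^{-3}\log n)$, hence the whole matrix by $o(1)$. ∎

### C.3 Proof of Theorem 8

*Reduction to finitely many cases.* The extreme points of the set of allowed $w$ equal $\pm1/m$ on a set $\mathcal I$ of size $m$ and vanish elsewhere. By convexity we treat only these.

In the columns indexed by $\mathcal I$, round the entries of $H-H^0$ and $H'-H^0$ toward zero to multiples of $1/m$. The arrays stay admissible, and all matrices in (B.1)–(B.3) change by $O(1/m)$ in operator norm. A rounded column of differences has at most $n/m^4$ nonzero entries, each with $O(m)$ possible values. Call the collection of $\mathcal I$, the signs and the rounded differences a *pattern*. The patterns lie in a deterministic set of cardinality at most
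$$\exp\big(Cm\log n+Cn\log n/m^3\big)=\exp(o(n/m)).\tag{C.5}$$

*One pattern.* Fix a pattern and $\ell$, and define the arrays by adding its differences to $H^0$. Condition on $W_1,\dots,W_{\ell-1}$ and on $V_\ell\mathsf P_\ell$. For $\alpha\in\mathcal I$, this fixes $H_{\ell\alpha}$, $H'_{\ell\alpha}$ and all matrices of earlier layers. Moreover
$$V_\ell=V_\ell\mathsf P_\ell+\tilde V(I-\mathsf P_\ell),$$
where $\tilde V$ has the law of $V_\ell$ and is independent of the conditioning. Suppose that the fixed matrices satisfy the conclusions of Lemmas 7 and 10. This is an event determined by the conditioning.

Let $\Xi_\alpha=J_{\ell-1,\alpha}J_{\ell-1,\alpha}'^{\top}$. The matrices in (B.1) and (B.2) are
$$\frac1m\sum_{\alpha\in\mathcal I}\pm H_{\ell\alpha}\big(V_\ell\Xi_\alpha V_\ell^\top-g_\ell I\big)H'_{\ell\alpha},\qquad \frac1m\sum_{\alpha\in\mathcal I}\pm H_{\ell\alpha}V_\ell R^{\ell-1,k}_\alpha .\tag{C.6}$$
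By Lemma 10(c), $\|m^{-1}\sum H_{\ell\alpha}V_\ell\mathsf P_\ell Q_\alpha\|\le Cm^{-1/2}$ for any bounded $Q_\alpha$, and likewise for $H'$. Also $\tilde V$ is bounded, except with probability $e^{-cn}$. So each $V_\ell$ in (C.6) may be replaced by $\tilde V(I-\mathsf P_\ell)$, at a cost of $Cm^{-1/2}$. By Lemma 10(b),
$$d_\ell^{-1}\operatorname{Tr}(I-\mathsf P_\ell)\Xi_\alpha(I-\mathsf P_\ell)=g_\ell+O(m^{-3}).$$
Lemma 9 now bounds both matrices in (C.6) by $\eta$, except with conditional probability $Ce^{-cn/m}$.

For (B.3), take $H'=H$ and let $\mathring H_\alpha=D_{\ell\alpha}-\bar D_\ell$. This family is obtained from $(H_{\ell\alpha})$ by an orthogonal projection in the index $\alpha$. It is therefore incoherent and satisfies Lemma 10(c). Since $\sum\mathring H_\alpha=0$,
$$\bar M_\ell=\bar D_\ell V_\ell\bar M_{\ell-1}V_\ell^\top\bar D_\ell+GV_\ell^\top\bar D_\ell+\bar D_\ell V_\ell G^\top+\frac1m\sum_{\alpha\in\mathcal I}\mathring H_\alpha V_\ell\Xi_\alpha V_\ell^\top\mathring H_\alpha,$$
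where $G=m^{-1}\sum\mathring H_\alpha V_\ell(\Xi_\alpha-M_{\ell-1})$. By (3.1),
$$J_{j\alpha}J_{j\alpha}^\top-M_j=\sum_{k\le j}R^{jk}_\alpha\Pi_{jk}^\top,\tag{C.7}$$
so the family $(\Xi_\alpha-M_{\ell-1})$ is incoherent. The argument for (C.6) then gives $\|G\|\le\eta$, and shows that the last sum is within $\eta$ of $g_\ell\Sigma_\ell$, with the same failure probability. After enlarging the constant in $\eta$, this proves (B.3) for the pattern.

*Union bound.* On the events of Lemmas 7 and 10, every pattern arising from admissible arrays satisfies the supposition made above. By (C.5), the probability that some pattern satisfies the supposition and violates the bounds is at most $e^{-cn/m}$. Finally, the Frobenius bound in (b) follows from (C.7) and (C.1) with $t_\alpha=1/m$. ∎

## D Proofs for steering a signal

Take $m=\lceil n^{1/20}\rceil$ and work on the events of Lemma 7 and Theorem 8. Every $o(1)$ in Appendices D.1 and D.2 is deterministic and uniform over targets.

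### D.1 A common right inverse

For an array $H$, define the linear map $\mathcal T_\ell^H(E)=[T_{\ell\alpha}e_\alpha]_\alpha$. For a target $B$, let
$$F^H=\sum_k\kappa_k^{-1}(\mathcal T_k^H)^*A_k,$$
so that $E^B=F^{H^0}$. The matrices $A_k$ and $F^H$ have Frobenius norm $O(1)$, and their columns have norm $O(n^{-1/3})$.

**Lemma 11.** *Let $H,H'$ be admissible, with $\|H_\ell-H_\ell^0\|_F+\|H'_\ell-H_\ell^0\|_F\le C\sqrt n$ for all $\ell$. Then*
$$\|\mathcal T_\ell^HF^{H'}-A_\ell\|=o(1),\qquad\langle F^H,F^{H'}\rangle=\mathcal A(B)+o(1),\qquad\|F^H-E^B\|_F=o(1).$$

**Proof.** Each $A_k$ is a sum of $r$ matrices $uy^\top$, where $y$ is a column of $Y$ and $\|u\|\le C$. For a unit vector $v$,
$$\big(\mathcal T^H_\ell(\mathcal T_k^{H'})^*(uy^\top)\big)v=\sum_\alpha y_\alpha v_\alpha\,T_{\ell\alpha}T_{k\alpha}'^{\top}u .$$
The vector $w=(y\odot v)/R_0$ is allowed in Theorem 8(a). Apply (B.1) for $k=\ell$, (B.2) for $k<\ell$, and the transpose of (B.2), with the arrays exchanged, for $k>\ell$. Sum over $k$ and use the last identity in (3.1). Up to $o(1)$ in operator norm,
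$$\mathcal T_\ell^HF^{H'}=H_\ell\odot(V_\ell B_{\ell-1})+\frac{H_\ell\odot H'_\ell\odot A_\ell}{\chi-b^2}+\sum_{k>\ell}\frac{\kappa_\ell}{\kappa_k}\Pi_{k-1,\ell}^\top V_k^\top(H'_k\odot A_k).\tag{D.1}$$
For $\ell=0$, the first two terms are replaced by $A_0$.

By Lemma 7(b) and the hypothesis, each of $H_\ell$, $H'_\ell$ and $H_\ell\odot H_\ell'-(\chi-b^2)\mathbf 1\mathbf 1^\top$ has the form $\mathbf 1\mu^\top+G$, with $\|\mu\|_\infty\le Cn^{-1/3}$ and $\|G\|\le C\sqrt n$. If $u,y$ have bounded norms and entries $O(n^{-1/3})$, then
$$\|(\mathbf 1\mu^\top+G)\odot uy^\top\|\le C\|\mu\|_\infty+\|u\|_\infty\|G\|\|y\|_\infty=O(n^{-1/6}).$$
By Definition 1, this applies to the rank-one terms of $V_\ell B_{\ell-1}$, and of $A_k$ for $k\ge1$. So (D.1) equals $A_\ell+o(1)$.

The $A_\ell$ have bounded nuclear norm. Hence
$$\langle F^H,F^{H'}\rangle=\sum_\ell\kappa_\ell^{-1}\langle A_\ell,\mathcal T_\ell^HF^{H'}\rangle=\mathcal A(B)+o(1).$$
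Applying this to the pairs $(H,H)$, $(H,H^0)$ and $(H^0,H^0)$ gives the last claim. ∎

### D.2 Proof of Theorem 2

(a) By (A.2), the secant array $H$ of $E^B$ satisfies the hypotheses of Lemma 11. Then (3.2) gives
$$N_\ell(E^B)=\mathcal T_\ell^HF^{H^0}=A_\ell+o(1)$$
in operator norm. Since $\Delta_\ell=\sum_{k\le\ell}\Pi_{\ell k}N_k$, it follows that $\Delta_\ell(E^B)=B_\ell+o(1)$. Lemma 11 also gives the energy.

(b) Form $\tilde E$ from $E$ by setting to zero the columns of norm greater than $m^{-4}$. There are at most $R_0^2m^8$ such columns. On them, $E^B$ and the $A_\ell$ have Frobenius norm $O(m^4n^{-1/3})=o(1)$.

The network acts on each sample separately, so $N_\ell(\tilde E)$ is $N_\ell(E)$ with the same columns set to zero. Also $\|N_\ell(E)\|_F\le C$ by (3.2). By (A.2), Lemma 11 applies to the secant array $H$ of $\tilde E$. Therefore
$$\langle E^B,E\rangle=\langle F^H,\tilde E\rangle+o(1)=\sum_\ell\frac{\langle A_\ell,N_\ell(\tilde E)\rangle}{\kappa_\ell}+o(1)=\sum_\ell\frac{\langle A_\ell,N_\ell(E)\rangle}{\kappa_\ell}+o(1).$$
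The last sum differs from $\mathcal A(B)$ by at most $C\max_\ell\|\Delta_\ell(E)-B_\ell\|$, because the $A_\ell$ have bounded nuclear norm. To conclude, substitute this and part (a) into
$$\|E\|_F^2=\|E-E^B\|_F^2+2\langle E^B,E\rangle-\|E^B\|_F^2 .\qquad∎$$

### D.3 Corollaries for prescribed signals

**Proof of Corollary 3.** Let $q$ be a deterministic vector of bounded norm. Given the earlier layers, $V_\ell\cdots V_1q$ has i.i.d. centered Gaussian entries. By induction, w.o.p. its norm is $\|q\|+o(1)$ and its entries are $O(n^{-1/2}\log n)$. So, after enlarging $R_0$, both $(\Pi_{\ell0}S_k)_\ell$ for fixed $k$ and $(\Pi_{\ell0}S_\ell)_\ell$ are targets.

The first target has $A_\ell=0$ for $\ell\ge1$, so its optimizer (3.3) is $S_k$ itself. Theorem 2(a) gives
$$\|\Delta_k(S_k)-\Pi_{k0}S_k\|\to0 .\tag{D.2}$$
Thus the property required of $E$ says exactly that $E$ realizes the second target. Its increments are $S_0$ and $\Pi_{\ell0}(S_\ell-S_{\ell-1})$, so its action is the right side of (2.1). Both claims now follow from Theorem 2. ∎

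**Proof of Corollary 4.** By [WWF24, Theorem 2], $\|X_\ell\|^2$ converges to the right edge $\tau_\ell^2$ of a law $\mu_\ell$. Here $\mu_0=\rho^{\rm MP}_\gamma$ and $\mu_\ell=\rho^{\rm MP}_\gamma\boxtimes\nu_{\ell-1}$, where $\nu_{\ell-1}$ is the image of $\mu_{\ell-1}$ under $x\mapsto b^2x+1-b^2$. All these laws have mean one.

For a $d\times n$ matrix $G$ with i.i.d. $\mathcal N(0,1/d)$ entries and $\Sigma\succeq0$, the Chevet–Gordon inequality [Gor85] gives $\mathbb E\|G\Sigma^{1/2}\|\le\|\Sigma\|^{1/2}+(\operatorname{Tr}\Sigma/d)^{1/2}$. Taking the eigenvalues of $\Sigma$ to be quantiles of $\nu_{\ell-1}$ yields $\tau_\ell\le|b|\tau_{\ell-1}+1+\sqrt\gamma$. Since $\tau_0=1+\sqrt\gamma$, we get $\tau_\ell\le\varrho$ for every $\ell$.

Suppose $S_\ell=|b|^{-\ell}\theta ay^\top$ in Corollary 3. By (D.2), $X_\ell(E)=X_\ell+uy^\top+o(1)$ with $\|u\|\to\theta$. Its top singular value is at least $\theta-\varrho-o(1)$, and its second is at most $\varrho+o(1)$. Moreover
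$$\theta-\varrho-o(1)\le\|X_\ell(E)\hat v\|\le\varrho+\theta|\hat v^\top y|+o(1).$$
So layer $\ell$ displays $y$.

For (a), make this choice at $\ell=k$ and set $S_\ell=0$ otherwise. The limit of (2.1) is at most $\theta^2(1/\kappa_k+b^2/\kappa_{k+1})$, where $\kappa_j=(\chi-b^2)\chi^{j-1}$. This is the stated bound.

For (b), make the choice at every $\ell$. The limit of (2.1) is $\theta^2\big(1+(1-|b|)^2\sum_{\ell=1}^L\kappa_\ell^{-1}\big)$, and we sum the geometric series. Since $\chi\ge3-2b^2$, the relative surcharge is at most $(3-2b^2)/(6(1+|b|)^2)<1/2$. ∎

## E Proofs for the largest amplification

### E.1 Norm of a separable Gaussian matrix

Let $V$ be $d\times d'$ with i.i.d. $\mathcal N(0,1/d)$ entries, where $d\asymp n$ and $d'/d\to\psi\in(0,\infty)$. For deterministic positive semidefinite $\Omega$ and $M$, put
$$\phi(\Omega,M)=\mathbb E\|\Omega^{1/2}VM^{1/2}\|.$$
The following criterion is a form of the standard edge equation for separable covariance matrices. We include a proof because we must allow any $o(n)$ number of outliers.

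**Lemma 12.** *Suppose that the eigenvalue distributions of $\Omega$ and $M$ converge to $\delta_\omega$ with $\omega>0$ and to $\pi$, and that $\|\Omega\|\to\omega_*<\infty$ and $\|M\|\to t_*<\infty$. For $t>t_*$, let*
$$a(t)=\psi\int\frac{tx}{t-x}\,d\pi(x),\qquad \Phi(t)=\max\{\omega(t+a(t)),\ \omega_*a(t)\}.$$

*(a) If $\Phi(t)<1$ for some $t>t_*$, then $\limsup\phi(\Omega,M)\le1$.*

*(b) If $\limsup\phi(\Omega,M)<1$, then $\Phi(t)\le1$ for some $t>t_*$.*

**Proof.** (a) Choose $p>a(t)$ with $\omega(t+p)<1$ and $\omega_*p<1$, and set $q=1/t$. Let $g_0,g,g'$ be independent standard Gaussians in dimensions $1,d,d'$. Following [Gor85], compare the processes
$$\sqrt d\,x^\top Vx'+g_0\|x\|\|x'\|\qquad\text{and}\qquad\|x'\|g^\top x+\|x\|g'^\top x'.$$
Their variances agree, and the first has the larger covariances. Slepian's and Jensen's inequalities give
$$\phi(\Omega,M)\le d^{-1/2}\,\mathbb E\sup_{\|u\|=\|v\|=1}\Big(\|M^{1/2}v\|\,g^\top\Omega^{1/2}u+\|\Omega^{1/2}u\|\,g'^\top M^{1/2}v\Big).$$
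Define $\vartheta,\vartheta'\in[0,\pi/2]$ by $\sin^2\vartheta=p\,u^\top\Omega u$ and $\sin^2\vartheta'=q\,v^\top Mv$. Define $\zeta,\zeta'\geq0$ by
$$\zeta^2=\frac{g^\top\Omega(I-p\Omega)^{-1}g}{dq},\qquad\zeta'^2=\frac{g'^\top M(I-qM)^{-1}g'}{dp}.$$
By Cauchy–Schwarz, $g^\top\Omega^{1/2}u\le\sqrt{dq}\,\zeta\cos\vartheta$ and $g'^\top M^{1/2}v\le\sqrt{dp}\,\zeta'\cos\vartheta'$. The expression in the supremum, divided by $\sqrt d$, is therefore at most
$$\zeta\sin\vartheta'\cos\vartheta+\zeta'\sin\vartheta\cos\vartheta'\le\max(\zeta,\zeta').$$
Finally, $\zeta^2\to t\omega/(1-p\omega)<1$ and $\zeta'^2\to a(t)/p<1$ in $L^2$.

(b) By rotation invariance, take $\Omega$ and $M$ diagonal, and let $G=\Omega^{1/2}VM^{1/2}$. By concentration, $\|G\|^2\le1-\epsilon$ w.o.p. for some $\epsilon>0$. The same bound then holds after deleting a row or a column. Put
$$\mathcal R=(I-G^\top G)^{-1},\quad\tilde{\mathcal R}=(I-GG^\top)^{-1},\quad p=d^{-1}\operatorname{Tr}M\mathcal R,\quad q=d^{-1}\operatorname{Tr}\Omega\tilde{\mathcal R}.$$
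The Schur complement formula gives $1/\tilde{\mathcal R}_{ii}=1-G_i\mathcal R^{(i)}G_i^\top$, where $G_i$ is row $i$ and $\mathcal R^{(i)}$ is formed without that row. The matrix $\mathcal R^{(i)}$ is independent of $G_i$, and differs from $\mathcal R$ by a bounded matrix of rank one. The Hanson–Wright inequality, and the same argument for columns, give w.o.p.
$$1/\tilde{\mathcal R}_{ii}=1-p\,\Omega_{ii}+o(1),\qquad1/\mathcal R_{jj}=1-qM_{jj}+o(1),$$
uniformly in $i,j$. The left sides lie in $[\epsilon,1]$.

Fix such a realization for each large $n$, and pass to a subsequence along which $p$ and $q$ converge. The limits satisfy $\omega_*p<1$, $t_*q<1$, and
$$q=\frac{\omega}{1-p\omega}>0,\qquad p=\psi\int\frac{x}{1-qx}\,d\pi(x).$$
So $t=1/q$ exceeds $t_*$, $p=a(t)$ and $\omega(t+p)=1$. Hence $\Phi(t)=1$. ∎

### E.2 Top eigenvalue of the averaged Jacobian

**Proposition 13.** *Almost surely, for every sequence of sets $\mathcal I$ of size $m$ and admissible arrays $H$, we have $\limsup\|\bar M_\ell\|\le\Lambda_\ell$. If moreover $|(\bar D_k)_{11}|\to s$ for all $1\le k\le\ell$, then $\|\bar M_\ell\|\to\Lambda_\ell$.*

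**Proof.** *Uniform concentration.* For $K\in\mathbb N$, let $\mathcal O_K$ be the set of diagonal $\Omega$ with entries in $[0,K]$ such that $\|\Omega-\omega I\|_F\le K\sqrt{n/m}$ for some $\omega\in[0,K]$. All but $K^2n/\sqrt m$ diagonal entries of such a matrix are within $m^{-1/4}$ of $\omega$. So $\mathcal O_K$ has an $O(m^{-1/4})$-net in operator norm of size $e^{o(n)}$.

By (C.5), each $\bar M_{\ell-1}$ is within $O(1/m)$ of one of $e^{o(n)}$ bounded positive semidefinite matrices determined by $W_1,\dots,W_{\ell-1}$. For a fixed pair $(\Omega,M)$, the norm $\|\Omega^{1/2}V_\ell M^{1/2}\|$ deviates from its mean by $\epsilon$ with probability at most $2e^{-c\epsilon^2n}$. The matrix square root is $\frac12$-Hölder in operator norm. Hence, almost surely, for every $K$,
$$\sup_{\Omega\in\mathcal O_K,\ \mathcal I,\ H}\Big|\|\Omega^{1/2}V_\ell\bar M_{\ell-1}^{1/2}\|-\phi(\Omega,\bar M_{\ell-1})\Big|\to0.\tag{E.1}$$
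Fix an outcome on which (E.1), Lemma 7, Theorem 8 and the convergence of the spectra of the $M_\ell$ all hold. The rest of the proof is deterministic.

*The induction.* We have $\bar M_0=I$. Assume both claims for $\ell-1$. By Theorem 8(b) and the Hoffman–Wielandt inequality, the eigenvalue distribution of $\bar M_{\ell-1}$ tends to $\pi_{\ell-1}$. In particular $\Lambda_{\ell-1}\ge\max\operatorname{supp}\pi_{\ell-1}$.

The recursion for $\pi_\ell$ gives $\psi_\ell\int x\,d\pi_{\ell-1}=g_\ell$. So $a_\ell(t)$ decreases strictly to $g_\ell$ as $t\to\infty$. The first term of the maximum in (2.2) tends to infinity with $t$. It follows that $\Lambda_\ell>s^2g_\ell$.

For fixed $\lambda>s^2g_\ell$, define
$$\Omega=\bar D_\ell^2(\lambda I-g_\ell\Sigma_\ell)^{-1},\qquad\omega=\frac{b^2}{\lambda-\kappa_\ell}.$$
Since $\bar D_\ell^2+\Sigma_\ell\preceq s^2I$ and $\lambda>s^2g_\ell$, we have $\|\Omega\|\le s^2/\lambda$. Lemma 7(b) and admissibility give
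$$\|\bar D_\ell-bI\|_F+\|\Sigma_\ell-(\chi-b^2)I\|_F\le C\sqrt{n/m}.$$
So $\Omega\in\mathcal O_K$ for some $K$, and its eigenvalue distribution tends to $\delta_\omega$. For $x>0$,
$$\|\Omega^{1/2}V_\ell\bar M_{\ell-1}^{1/2}\|^2\le x\iff\bar D_\ell V_\ell\bar M_{\ell-1}V_\ell^\top\bar D_\ell\preceq x(\lambda I-g_\ell\Sigma_\ell).\tag{E.2}$$

For the upper bound, let $\lambda>\Lambda_\ell$. Along any subsequence on which $\|\Omega\|$ and $\|\bar M_{\ell-1}\|$ converge, we have $\omega_*\le s^2/\lambda$ and $t_*\le\Lambda_{\ell-1}$. By (2.2), $\Phi(t)<1$ for some $t>\Lambda_{\ell-1}$. Lemma 12(a) and (E.1) show that both sides of (E.2) hold with $x=1+o(1)$. Then (B.3) gives $\limsup\|\bar M_\ell\|\le\lambda$.

For the lower bound, the extra hypothesis gives $\omega_*=s^2/\lambda$, and by induction $t_*=\Lambda_{\ell-1}$. Suppose $\liminf\|\bar M_\ell\|<\Lambda_\ell$. Choose $\lambda'$ and $\lambda$ with
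$$\max\big(\liminf\|\bar M_\ell\|,\ s^2g_\ell\big)<\lambda'<\lambda<\Lambda_\ell .$$
Along a subsequence, (B.3) gives
$$\bar D_\ell V_\ell\bar M_{\ell-1}V_\ell^\top\bar D_\ell\preceq\lambda'I-g_\ell\Sigma_\ell\preceq\frac{\lambda'}\lambda(\lambda I-g_\ell\Sigma_\ell).$$
By (E.2), (E.1) and Lemma 12(b), $\Phi(t)\le1$ for some $t>\Lambda_{\ell-1}$. This says that $\kappa_\ell+b^2(t+a_\ell(t))\le\lambda$ and $s^2a_\ell(t)\le\lambda$, which contradicts $\lambda<\Lambda_\ell$. ∎

### E.3 Proof of Theorem 5

*Upper bound.* Take $m=\lceil n^{c_0/4}\rceil$. By (A.2), the secant array of every $E\in\mathcal E_n$ is admissible. For unit vectors $u,v$, (3.2) gives
$$u^\top\Delta_\ell(E)v=\sum_\alpha v_\alpha\,u^\top J_{\ell\alpha}e_\alpha .$$
At most $m$ indices have $v_\alpha^2>1/m$. They contribute at most $C\sqrt m\,n^{-c_0}\|E\|_F=o(\|E\|_F)$. By Cauchy–Schwarz, the other indices contribute at most
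$$\|E\|_F\Big(\sum_{\alpha:\,v_\alpha^2\le1/m}v_\alpha^2\|J_{\ell\alpha}^\top u\|^2\Big)^{1/2}\le\|E\|_F\max_{|\mathcal I|=m}\|\bar M_\ell\|^{1/2}.$$
The inequality holds because the weighted sum is at most the average of the $m$ largest values of $\|J_{\ell\alpha}^\top u\|^2$. Proposition 13 gives the upper bound.

*Lower bound.* Take $m=\lceil n^{1/20}\rceil$ and $H=H^0$. Given $\epsilon>0$, choose $x_*$ with $|\sigma'(x_*)|>s-\epsilon$. Choose a nonzero Lipschitz function $f:\mathbb R\to[0,1]$ supported where $|\sigma'-\sigma'(x_*)|<\epsilon$. Let
$$\mathcal S_0=[n],\qquad\mathcal S_k=\{\alpha\in\mathcal S_{k-1}:f((Z_k)_{1\alpha})>0\}.$$
Given the earlier layers, the sum $\sum_{\alpha\in\mathcal S_{k-1}}f((Z_k)_{1\alpha})$ has mean at least $c|\mathcal S_{k-1}|$. It is a $C\sqrt n$-Lipschitz function of the first row of $W_k$, and it is at most $|\mathcal S_k|$. By Gaussian concentration and induction, $|\mathcal S_L|\ge c(\epsilon)n$ w.o.p.

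Letting $\epsilon\to0$ slowly, we almost surely find sets $\mathcal I$ of size $m$ with $|(\bar D_k)_{11}|\to s$ for every $k$. For these sets, $\|\bar M_\ell\|\to\Lambda_\ell$ by Proposition 13.

Let $u$ be a top unit eigenvector of $\bar M_\ell$, and let $v=m^{-1/2}\mathbf 1_{\mathcal I}$. Put $e_\alpha=\delta J_{\ell\alpha}^\top u$ for $\alpha\in\mathcal I$, and $e_\alpha=0$ otherwise. Then
$$\|E\|_F^2=\delta^2m\|\bar M_\ell\|,\qquad\max_\alpha\|e_\alpha\|\le Cm^{-1/2}\|E\|_F .$$
Since $c_0<1/40$, we have $E\in\mathcal E_n$ for large $n$ and small $\delta$. As $\delta\to0$ with $n$ fixed,
$$u^\top\Delta_\ell(E)v=\delta\sqrt m\,\|\bar M_\ell\|+o(\delta).$$
So the supremum in the theorem is at least $\|\bar M_\ell\|$.

*Equal widths.* Here $g_\ell=\chi^{\ell-1}$, so $\Lambda_\ell\ge s^2g_\ell\ge\chi^\ell$. Put $x_\ell=(\Lambda_\ell/\chi^\ell)^{1/2}$ and take $t=\chi^{\ell-1}(x_{\ell-1}^2+x_{\ell-1})$ in (2.2). Then
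$$a_\ell(t)\le\frac{t\,g_\ell}{t-\Lambda_{\ell-1}}=\chi^{\ell-1}(x_{\ell-1}+1),$$
and hence
$$x_\ell^2\le\max\Big\{1+\frac{b^2}{\chi}(x_{\ell-1}+1)^2,\ \frac{s^2}{\chi}(x_{\ell-1}+1)\Big\}.$$
Since $b^2<\chi$ and $x_0=1$, the sequence $x_\ell$ is bounded by a constant depending only on $\sigma$. ∎
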